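# Stable and Canonical Solutions of Convex Feasibility Problems in the Separation Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem

$$\text{find a point } x\in S,$$

where $S\subset\mathbb R^n$ is a convex set given by a separation oracle. The problem has many solutions, and the one returned by a cutting-plane method can jump when $S$ is perturbed, or when only the oracle is changed. We show that both defects can be removed at polynomial cost.

We construct a rule $s$ that selects a point from every nonempty closed convex set and is $n^{O(1)}$-Lipschitz in the Hausdorff distance, whatever the geometry of the set. Given a routine for the distance to the set, $s$ can be computed deterministically to accuracy $\varepsilon$. The time is polynomial in $n$, $\log(1/\varepsilon)$, and the logarithm of the distance from the origin to the set. By contrast, the classical Lipschitz rule, the Steiner point, requires exponentially many calls from a deterministic oracle algorithm.

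If $S$ has nonempty interior and the oracle decides membership exactly, we also compute a rational point of $S$, within $\varepsilon$ of the selected one, that is the same for every oracle describing $S$. The time is polynomial in $n$, $\log(1/\varepsilon)$, and the logarithms of the geometry measures $R$ and $1/r$ of Freund and Vera, which need not be known. The exponents in these bounds are large absolute constants.

## 1 Introduction, Motivation, and Overview

Let $S\subset\mathbb R^n$ be a convex set, possibly unbounded, and consider the problem

$$\text{find a point } x\in S. \tag{1}$$

A separation oracle for $S$ receives a rational point $x$. It either reports that $x\in S$, or reports that $x\notin S$ and returns $h\ne0$ with $h^Ty\ge h^Tx$ for all $y\in S$.

Freund and Vera [9] used (1) to relate three notions: computational complexity, geometry, and stability under perturbation. With the origin as reference point, they measure geometry by numbers $R$ and $r$ such that

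$$S\cap B(0,R)\ \text{ contains a ball of radius } r. \tag{2}$$

They show that (1) can be solved with a number of oracle calls polynomial in $n$ and the logarithms of $R$ and $1/r$, with neither number known in advance. Stability enters their account through Renegar's condition number [16], which bounds how far the *set* $S$ moves when its data change.

A user of an algorithm, however, receives a *point*. This raises two questions.

1. If $S$ moves by $\eta$, can an efficient algorithm guarantee that its answer moves by only a modest multiple of $\eta$, however unfavorable the geometry is?
2. If $S$ stays fixed and only its description changes, can an efficient algorithm guarantee exactly the same answer?

We answer both questions affirmatively, the second for sets with nonempty interior.

### 1.1 Discussion of the Main Results

A *selector* assigns to each closed convex set $K$ a point of $K$. Let $d_H$ denote the Hausdorff distance. The selectors commonly used in optimization are not Lipschitz with respect to $d_H$.

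**Example 1.1** *Let $K$ and $K'$ be the segments from $(0,1)$ to $(\sqrt\eta,1)$ and to $(\sqrt\eta,1-\eta)$. Then $d_H(K,K')\le\eta$, but their points of least norm are about $\sqrt\eta$ apart.*

**Example 1.2** *Let $K$ and $K'$ be the triangles with base $[0,1]\times\{0\}$ and apex $(0,\eta)$ and $(1,\eta)$. Then $d_H(K,K')\le\eta$. Every affine-invariant center of a triangle is its centroid, and the two centroids are $1/3$ apart.*

A Lipschitz selector for compact sets does exist. The Steiner point is the average of the maximizers of a uniformly random linear function. Its Lipschitz constant is of order $\sqrt n$, and no selector has a smaller one [15, 18]. Aubin and Frankowska [2] extend it to unbounded sets by truncation. Shvartsman [17] builds Lipschitz selectors in Banach spaces from centers of gravity of auxiliary sets.

These constructions do not give polynomial-time algorithms. In applications the Steiner point is estimated by sampling [3, 14], at a cost polynomial in $1/\varepsilon$ and hence exponential in the number of digits. For deterministic algorithms, an argument in the style of Elekes [5] rules out even constant accuracy.

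**Example 1.3** *Run a deterministic algorithm on the unit ball $B$, and let $Z$ be the set of queries that lie in $B$. The oracle's answers are valid for both sets $\mathrm{conv}(Z\cup\{x\in B:\pm x_1\ge1/2\})$. Outside a fraction $(|Z|+1)e^{-\Omega(n)}$ of directions, the maximizer lies in the cap. So the two Steiner points are nearly a unit apart or more, unless $|Z|=e^{\Omega(n)}$.*

Our main result, Theorem 3.1, gives a selector $s$ on all nonempty closed convex sets such that

$$|s(K)-s(K')|\le n^{O(1)}\,d_H(K,K').$$

It can be evaluated to any number of digits in deterministic polynomial time from a routine for the distance to $K$. We know of no earlier selector with a polynomial Lipschitz constant and a polynomial running time. The Lipschitz constant does not involve $R$, $r$ or the aspect ratio $R/r$. Thus a perturbation bound for a feasible region becomes a perturbation bound for a computable solution, at the loss of a factor that is polynomial in the dimension.

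Theorem 4.1 answers the second question. For $S$ satisfying (2), it computes in polynomial time a rational point $x_\varepsilon(S)\in S$ that depends only on $S$ and $\varepsilon$ and satisfies

$$|x_\varepsilon(S)-x_\varepsilon(S')|\le n^{O(1)}\,d_H(S,S')+2\varepsilon .$$

For the three notions of [9], the conclusion is that unfavorable geometry costs time but need not cost stability of the answer.

Canonical outputs are the subject of pseudo-deterministic algorithms [6]. Approximate reproducibility in convex optimization is studied in [1], and Lipschitz algorithms for graph problems in [13]. Our proof of Theorem 4.1 rounds to one of $n+1$ candidates, an idea familiar from [4, 12]. There the remaining ambiguity is either kept or resolved by randomness. We remove it with exact membership tests.

The construction of $s$ is as follows. At each of a geometric sequence of scales we thicken $K$, intersect it with a trust region around the current point, and move to a center of the intersection. This could fail in two ways.

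* Errors may be amplified at each step. Section 2 constructs a center whose amplification factor is much smaller than the ratio between scales.
* Small errors may add up over infinitely many scales. Section 3 prevents this by taking the trust region to be the *polar* of the room available at the current point.

Section 4 treats oracle independence, and Section 5 discusses limitations.

**Notation.** We assume $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, and $\|\cdot\|$ for the Frobenius norm. Constants in $O(\cdot)$ are absolute, and $\mathrm{poly}(n)$ means $n^{O(1)}$.

A *body* is a compact convex set with nonempty interior. Symmetric bodies and ellipsoids are centered at $0$. The support function and polar of $A$ are $h_A$ and $A^\circ$. The *distortion* $\Delta(D,D')$ of two symmetric bodies is the least $\tau\ge1$ with $D/\tau\subset D'\subset\tau D$. The bodies are *$\kappa$-close* if $\Delta(D,D')\le e^\kappa$.

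For compact $A\subset\mathbb R^N$, let $\mathrm{mid}(A)$ be the center of the smallest axis-parallel box containing $A$. This map commutes with translations and is $\sqrt N$-Lipschitz in $d_H$.

We use two classical facts. The John ellipsoid $J\subset D$ of a symmetric body satisfies $D\subset\sqrt nJ$. The centroid $g$ of a body $C$ satisfies $C-C\subset(n+1)(C-g)$. Also, comparing support functions shows that for closed convex $K$,

$$\max_{i,\pm}\ \mathrm{dist}(y\pm\alpha e_i,K)\le\beta<\alpha/\sqrt n\quad\Longrightarrow\quad B(y,\alpha/\sqrt n-\beta)\subset K. \tag{3}$$

Running times are in the oracle Turing model of [11], where oracle answers have polynomial length. Call a body *effective* if it is given by a weak membership oracle, a ball inside it, and a ball containing it. We use the following deterministic polynomial-time results from [11, Chapters 3 and 4]. The first goes back to Yudin and Nemirovsky.

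* **(F1)** A convex function on $\mathbb R^n$ that can be evaluated to any accuracy can be minimized over an effective body to any accuracy.
* **(F2)** Effective bodies are closed under sums, invertible linear maps, polarity (given an inner ball about $0$), and intersection (given a common inner ball).
* **(F3)** Given a separation oracle for a convex set $T$, a ball containing $T$, and $v>0$, one can find a point of $T$ or conclude that $\mathrm{vol}(T)<v$.

## 2 A Stable Center via Repeated Reduction of Distortion

We want a center of a body $C$ that is stable relative to the shape of $C$. We first need a stable ellipsoidal approximation of $C-C$. We obtain it by improving a crude approximation several times.

For $M,N\succ0$ we have the standard bound

$$\|M^{-1/2}N^{1/2}-I\|\le\|M^{-1/2}(N-M)N^{-1/2}\|. \tag{4}$$

Indeed, $Z=N^{1/2}-M^{1/2}$ solves $M^{1/2}Z+ZN^{1/2}=N-M$. Use eigenbases of $M^{1/2}$ on the left and $N^{1/2}$ on the right, with eigenvalues $a_i$ and $b_j$. Then $Z_{ij}=(N-M)_{ij}/(a_i+b_j)$, and (4) holds entry by entry. In particular, if $M^{1/2}B$ and $N^{1/2}B$ are $\kappa$-close with $\kappa\le1$, the left side of (4) is $O(\sqrt n\,\kappa)$.

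**Lemma 2.1** *There is a map that assigns to a symmetric body $D$ and an ellipsoid $W$ an ellipsoid $H(D,W)$ such that:*

*(i) $\Delta(D,H(D,W))\le n^2\sqrt{\Delta(D,W)}$.*

*(ii) If $D,D'$ are $\kappa$-close, $W,W'$ are $\kappa$-close, and $\kappa\le1/\mathrm{poly}(n)$, then $H(D,W)$ and $H(D',W')$ are $\mathrm{poly}(n)\kappa$-close.*

**Proof:** Write $W=Q^{1/2}B$. Let $M_*$ maximize $\ln\det M$ over the convex set

$$\mathcal F=\{M\succ0:\ MQ^{-1/2}e_i\in D,\ i=1,\dots,n\},$$

and put $\|Z\|_*=\|M_*^{-1/2}ZM_*^{-1/2}\|$. Optimality gives $\mathrm{tr}(M_*^{-1}M)\le n$ on $\mathcal F$.

Suppose $M\in\mathcal F$ has optimality gap at most $g\le1/10$. Then the eigenvalues $\lambda_i$ of $M_*^{-1}M$ satisfy $\sum_i(\lambda_i-1-\ln\lambda_i)\le g$. This forces $\lambda_i\le2$, and in that range each term is at least $(\lambda_i-1)^2/4$. Hence

$$\|M-M_*\|_*\le2\sqrt g. \tag{5}$$

Let $\mathcal N\subset\mathcal F$ consist of the matrices with gap at most $\gamma=\gamma_0/n^2$, where $\gamma_0$ is a small absolute constant. Define

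$$T(M)=M^{1/2}\,\mathrm{mid}\big(M^{-1/2}\mathcal NM^{-1/2}\big)\,M^{1/2},\qquad \mathcal U=\{M:\|M-M_*\|_*\le1/10\}.$$

Put $Y=M_*^{-1/2}M^{1/2}$ and $\mathcal A=M_*^{-1/2}(\mathcal N-M_*)M_*^{-1/2}$. Since mid commutes with translations,

$$M_*^{-1/2}(T(M)-M_*)M_*^{-1/2}=Y\,\mathrm{mid}(Y^{-1}\mathcal AY^{-T})\,Y^T. \tag{6}$$

By (4), on $\mathcal U$ we have $\|Y-I\|\le1/9$, and $Y$ is $2$-Lipschitz in $M$ for the norm $\|\cdot\|_*$. By (5), the elements of $\mathcal A$ have norm at most $2\sqrt\gamma$. So the right side of (6) has norm $O(n\sqrt\gamma)$, is $O(n\sqrt\gamma)$-Lipschitz in $Y$, and is $O(n)$-Lipschitz in $\mathcal A$.

For small $\gamma_0$, therefore, $T$ is a $\frac12$-contraction of $\mathcal U$. Its fixed point $\hat M$ satisfies $\|\hat M-M_*\|_*\le1/100$. We set $H(D,W)=\hat M^{1/2}B$.

(i) Let $\tau=\Delta(D,W)$. Let $JB$, with $J\succ0$, be the John ellipsoid of $D_0=Q^{-1/2}D$, and put $M_0=Q^{-1/2}M_*Q^{-1/2}$.

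Since $Q^{1/2}JQ^{1/2}\in\mathcal F$, we have $\mathrm{tr}(M_0^{-1}J)\le n$, so $J\preceq nM_0$. Since $M_0e_i\in\sqrt nJB$ for all $i$, we have $\|J^{-1}M_0\|\le n$, so $M_0\preceq nJ$. The eigenvalues of $J$ lie in $[1/(\tau\sqrt n),\tau]$. Consequently the successive distortions along the chain

$$D_0,\qquad JB,\qquad J^{1/2}B,\qquad Q^{-1/2}\hat M^{1/2}B$$

are at most $\sqrt n$, $(\tau\sqrt n)^{1/2}$ and $\sqrt{2n}$. Their product is at most $n^2\sqrt\tau$.

(ii) By (4), each vector $Q'^{-1/2}e_i$ is a combination of the vectors $Q^{-1/2}e_j$ with coefficients of total absolute value at most $1+O(n\kappa)$, and conversely. Hence $e^{-\theta}\mathcal F\subset\mathcal F'$ and $e^{-\theta}\mathcal F'\subset\mathcal F$ for some $\theta=O(n\kappa)$.

If $M\in\mathcal N$, then $e^{-\theta}M$ has gap at most $\gamma+2n\theta\le2\gamma$ in the primed problem. Taking $M=M_*$ and using (5), we see that the two norms $\|\cdot\|_*$ agree within a factor $2$ and that $\hat M'\in\mathcal U$.

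For general $M\in\mathcal N$, move $e^{-\theta}M$ a fraction $2n\theta/\gamma$ of the way to $M_*'$. By concavity the result lies in $\mathcal N'$. The same argument applies in the other direction, so $\mathcal N$ and $\mathcal N'$ are within Hausdorff distance $\mathrm{poly}(n)\kappa$ for $\|\cdot\|_*$. Therefore

$$\|\hat M-\hat M'\|_*\le\|T(\hat M)-T(\hat M')\|_*+\|T(\hat M')-T'(\hat M')\|_*\le\tfrac12\|\hat M-\hat M'\|_*+\mathrm{poly}(n)\kappa.\qquad∎$$

The constant in (ii) does not depend on $\Delta(D,W)$, and the rest of the paper relies on this. We next treat bodies that are already round.

**Lemma 2.2** *On bodies $C$ with $\Delta(C-C,B)\le n^5$ there is a $\mathrm{poly}(n)$-Lipschitz map $c_0$ that commutes with translations and satisfies $B(c_0(C),1/\mathrm{poly}(n))\subset C$.*

**Proof:** Put $\alpha=1/((n+1)n^5)$, $\sigma=\alpha/(4\sqrt n)$, $\mu=\sigma/n^{11}$ and $\gamma=\mu\sigma^2/n$. Define

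$$F(y)=\max_{i,\pm}\mathrm{dist}(y\pm\alpha e_i,C)+\mu|y-\mathrm{mid}(C)|^2,\qquad N=\{y:F(y)\le\min F+\gamma\},$$

and $c_0(C)=\mathrm{mid}(N)$.

At the centroid of $C$ the first term of $F$ vanishes, so $\min F\le\sigma$. By (3), the minimizer $p$ satisfies $B(p,3\sigma)\subset C$. Strong convexity gives $N\subset B(p,\sigma/\sqrt n)$. Hence $B(c_0(C),2\sigma)\subset C$.

Let $d_H(C,C')=\eta$. If $\eta>1$ the Lipschitz bound is immediate, because both bodies have diameter at most $n^5$. Otherwise $|F-F'|\le e=\mathrm{poly}(n)\eta$ on $C+B$, which contains $N$ and $N'$. Moving a point of $N$ a fraction $\min\{1,2e/\gamma\}$ of the way to $p'$ puts it in $N'$, and conversely. So $d_H(N,N')\le\mathrm{poly}(n)\eta$. ∎

**Proposition 2.1** *There is $P=\mathrm{poly}(n)$ such that the following holds for every integer $\ell\ge1$. There is a map* Center *that takes a body $C$ and an ellipsoid $W$ with $\Delta(C-C,W)\le n^{2^\ell}$ to a point $c$ and an ellipsoid $W^+$ such that:*

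*(i) $\Delta(C-C,W^+)\le n^5$ and $C-C\subset P(C-c)$.*

*(ii) Translating $C$ translates $c$ and leaves $W^+$ unchanged.*

*(iii) Let $\Gamma=P^{\ell+1}$ and $\kappa\le1/\Gamma$, and let $(C',W')$ be another valid input. Suppose that $W,W'$ are $\kappa$-close, $C'\subset C+\kappa(C-C)$ and $C\subset C'+\kappa(C-C)$. Then $c'-c\in\Gamma\kappa(C-C)$, and $W^+,W'^+$ are $\Gamma\kappa$-close.*

**Proof:** Apply $W\mapsto H(C-C,W)$ a total of $\ell$ times, obtaining $W^+=Q^{1/2}B$. By Lemma 2.1(i), the final distortion is at most $n^4\Delta(C-C,W)^{2^{-\ell}}\le n^5$. Put $c=Q^{1/2}c_0(Q^{-1/2}C)$. Parts (i) and (ii) follow from Lemma 2.2.

For (iii), translate both bodies so that $0\in C$. The bodies $C-C$ and $C'-C'$ are $O(\kappa)$-close. By Lemma 2.1(ii), $W^+$ and $W'^+$ are $\kappa_1$-close, where $\kappa_1=\mathrm{poly}(n)^\ell\kappa$. By (4),

$$d_H(Q^{-1/2}C,\,Q'^{-1/2}C')\le\mathrm{poly}(n)\kappa_1 .$$

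Lemma 2.2 and (4) now give $|Q^{-1/2}(c'-c)|\le\mathrm{poly}(n)\kappa_1$. Since $W^+\subset n^5(C-C)$, the claim follows. ∎

The permitted distortion is doubly exponential in $\ell$, while $\Gamma$ is only singly exponential. We may therefore fix an absolute constant $\ell$ for which

$$\rho:=n^{2^{\ell-2}}\ \ge\ L\,n^5P\,\Gamma, \tag{7}$$

where $L$ is a sufficiently large absolute constant. Then $\rho=n^{O(1)}$, and Center accepts distortion up to $\rho^4$.

## 3 A Lipschitz Solution of (1) via Polar Trust Regions

We first consider nonempty compact convex sets $K\subset B$. Given a scale $t\in(0,1]$ and a point $x\in K+tB$, put $t^+=t/\rho$ and

$$G=K+2tB-x,\qquad D=G\cap(-G),\qquad E=16t^2D^\circ,\qquad C=(K+t^+B)\cap(x+E). \tag{8}$$

Here $D$ is the room around $x$ and $E$ is the trust region. We have $tB\subset D$, and so $E\subset16tB$. The trust region is narrow in the directions where there is ample room.

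Call $(x,W)$ a *state for $K$ at scale $t$* if $x\in K+tB$ and $W$ is an ellipsoid with $\Delta(C-C,W)\le\rho^4$. Its *successor* is $\mathrm{Center}(C,W)$. A superscript $+$ marks objects at scale $t^+$.

> **Multiscale Centering Method**
>
> (a) Set $x_0=0$, $W_0=B$ and $t_k=\rho^{-k}$.
>
> (b) For $k=0,1,\dots$, form $C_k$ from $x_k$ and $t_k$ by (8), and set $(x_{k+1},W_{k+1})=\mathrm{Center}(C_k,W_k)$.
>
> (c) Define $s_0(K)=\lim_k x_k$.

**Lemma 3.1** *Let $x\in K+tB$. Then:*

*(i) $\frac12D+2tB\subset(K-x)+\frac12E$.*

*(ii) $E/(8\rho)\subset C-C\subset2E$.*

*(iii) If $x^+\in C$ and $\Delta(C-C,W^+)\le2n^5$, then $(x^+,W^+)$ is a state at scale $t^+$.*

*(iv) If $C-C\subset P(C-x^+)$, then $D\subset2(P+1)D^++2tB$.*

**Proof:** (i) On unit vectors we have $h_Dh_{D^\circ}\ge1$, so $(h_D+h_E)/2\ge4t$. Also $h_{K-x}\ge h_D-2t$. Hence $h_{K-x}+h_E/2\ge h_D/2+2t$.

(ii) By (i) there is $y\in K\cap(x+E/2)$. Then $y+E/(16\rho)\subset C\subset x+E$.

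(iii) We have $x^+\in K+t^+B$ and $|x^+-x|\le16t$. So $G^+\subset G+16tB\subset17G$, which gives $D^+\subset17D$. Also $D\subset(K-x^+)+18tB$. Since $K+t^+B-x^+$ is convex and contains $0$, dividing by $18\rho$ gives $D/(18\rho)\subset D^+$.

Taking polars, $E/(17\rho^2)\subset E^+\subset18E/\rho$. By (ii), $\Delta(C^+-C^+,C-C)\le288\rho^3$. Finally $576n^5\rho^3\le\rho^4$ by (7).

(iv) Let $v\in D$, and choose $y_\pm\in K$ within $2t$ of $x\pm v$. Put $m=(y_++y_-)/2$ and $a=(y_+-y_-)/2$. Then $m\pm a\in K$, $|m-x|\le2t$ and $|a-v|\le2t$.

By (i), $x-m=(z-x)+e$ for some $z\in K$ and $e\in E/2$. The point $\tilde m=(m+z)/2=x-e/2$ lies in $C$, and $\tilde m\pm a/2\in K$. By hypothesis $x^+=(\tilde m+Pz')/(P+1)$ for some $z'\in C$. Hence $x^+\pm a/(2(P+1))\in K+t^+B$, so $a\in2(P+1)D^+$. ∎

Since $B\subset D_0\subset3B$, part (ii) shows that $(0,B)$ is a state at scale $1$. By part (iii) the method is well defined. Moreover $|x_{k+1}-x_k|\le16t_k$ and $x_k\in K+t_kB$. So the limit exists, and

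$$s_0(K)\in K,\qquad |s_0(K)-x_k|\le32t_k. \tag{9}$$

The next lemma compares one step of two runs.

**Lemma 3.2** *Let $(x,W)$ and $(x',W')$ be states at scale $t$ for $K$ and $K'$, and put $\delta=x'-x$. Let $0<\kappa\le1/\rho$. Suppose that $d_H(K,K')\le\kappa t^+$, that $\delta\in\kappa D$, and that $W,W'$ are $\kappa$-close. Then the successor ellipsoids are $\rho\kappa$-close, and the difference $\delta^+$ of the successor points satisfies*

$$\delta^+\in\rho\kappa D^+,\qquad \delta^+-\delta\in\rho\kappa E .$$

**Proof:** Comparing support functions gives $(1-2\kappa)G\subset G'\subset(1+2\kappa)G$. So $D,D'$ are $3\kappa$-close, and so are $E,E'$.

*Step 1: each of $C,C'$ contains a slightly shrunken copy of the other.* Put $\lambda=8\kappa$. Then $(1-\lambda)\delta/\lambda\in D'/2$. By Lemma 3.1(i) there is $p'\in K'$ with

$$\lambda(p'-x')\in(1-\lambda)\delta+\lambda E'/2. \tag{10}$$

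For $z\in C$, the point $(1-\lambda)z+\lambda p'$ lies in $K'+(1-\lambda)(1+\kappa)t^+B\subset K'+t^+B$. By (10), its difference from $x'$ lies in $(1-\lambda)E+\lambda E'/2\subset E'$. The same argument with the roles exchanged gives a point $p\in K$. Thus

$$(1-\lambda)C+\lambda p'\subset C',\qquad(1-\lambda)C'+\lambda p\subset C. \tag{11}$$

*Step 2: $C'$ is close to a translate of $C$.* Let $c=x^+$ be the successor point for $K$. Put

$$u=\lambda(p'-c),\qquad w=(1-\lambda)u+\lambda(p-c).$$

Composing the inclusions (11) gives $(1-\lambda)^2(C-c)+w\subset C-c$. Hence $w\in2\lambda(C-c)$.

The first inclusion in (11) gives $C\subset(C'-u)+\lambda(C-C)$. By the second, for each $y\in C'-u$ the point $z=(1-\lambda)y+\lambda c+w$ lies in $C$. Then

$$y-z=\frac{\lambda(z-c)-w}{1-\lambda}\in4\lambda(C-C).$$

So Proposition 2.1 applies to $C$ and $C'-u$ with parameter $4\lambda=32\kappa$. It shows that the successor ellipsoids are $32\Gamma\kappa$-close and that

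$$\delta^+\in u+32\Gamma\kappa(C-C). \tag{12}$$

*Step 3: the two inclusions.* Since $C-C\subset P(C-c)\subset PG^+$, we have $C-C\subset PD^+$. Both $p-c$ and $p'-c$ lie in $G^+$. Hence $u\in\lambda G^+$ and

$$-u=\frac{\lambda(p-c)-w}{1-\lambda}\in O(P\lambda)G^+ .$$

With (12) this gives $\delta^+\in O(P\Gamma\kappa)D^+$.

Next, $u=\lambda(p'-x')+\lambda\delta+\lambda(x-c)$. By (10), $u-\delta\in\lambda E'/2+\lambda E\subset2\lambda E$. With (12) and Lemma 3.1(ii) this gives $\delta^+-\delta\in O(\Gamma\kappa)E$. All three claims now follow from (7). ∎

Lemma 3.2 bounds the error introduced at each scale, but there are infinitely many scales. The polarity between its two inclusions is what bounds the total.

**Lemma 3.3** *Let $A_0,A_1,\dots$ be symmetric bodies with $B\subset A_k\subset A_{k+1}/(4\sqrt n)+2B$. Suppose that $\delta_0=0$, that $\delta_k\in A_k$ for $k\le m$, and that $\delta_{k+1}-\delta_k\in A_k^\circ$ for $k<m$. Then $|\delta_m|\le17n^{3/2}$.*

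**Proof:** Let $J_kB$, with $J_k\succ0$, be the John ellipsoid of $A_k$. The hypothesis gives

$$|J_k\theta|\le|J_{k+1}\theta|/4+2|\theta|\quad\text{for all }\theta. \tag{13}$$

Call an eigenvalue of $J_k$ *long* if it is at least $4$. Let $\Pi_k$ be the orthogonal projection onto the span of the corresponding eigenvectors. Let $a_k$ be the least long eigenvalue, with $a_k=\infty$ if there is none.

By (13) and the Courant–Fischer theorem, if the $i$th largest eigenvalue of $J_k$ is long, then that of $J_{k+1}$ is at least twice as large. So the rank of $\Pi_k$ never decreases, and $a_k$ at least doubles while the rank is constant. Hence $\sum_k1/a_k\le n/2$.

For a unit vector $\theta\in\ker\Pi_{k+1}$, (13) gives $|J_k\theta|\le3$, so $|\Pi_k\theta|\le3/a_k$. When the two ranks are equal, it follows that

$$\|\Pi_{k+1}-\Pi_k\|_{\rm op}=\|\Pi_k(I-\Pi_{k+1})\|_{\rm op}\le3/a_k .$$

The rank changes at most $n$ times, so $\sum_k\|\Pi_{k+1}-\Pi_k\|_{\rm op}\le5n/2$.

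Since $\delta_k\in\sqrt nJ_kB$, we have $|(I-\Pi_k)\delta_k|\le4\sqrt n$. The increment $v=\delta_{k+1}-\delta_k$ satisfies $|v|\le1$ and $|J_kv|\le1$, so $|\Pi_kv|\le1/a_k$. Therefore

$$\begin{aligned}|\Pi_{k+1}\delta_{k+1}|&\le|\Pi_k\delta_{k+1}|+|\Pi_{k+1}(I-\Pi_k)\delta_{k+1}|\\&\le|\Pi_k\delta_k|+1/a_k+5\sqrt n\,\|\Pi_{k+1}-\Pi_k\|_{\rm op}.\end{aligned}$$

Summing over $k$ gives $|\delta_m|\le n/2+\frac{25}2n^{3/2}+4\sqrt n\le17n^{3/2}$. ∎

A *distance oracle* for $K$ evaluates $\mathrm{dist}(\cdot,K)$ to any requested accuracy. One can be implemented in polynomial time for nonempty rational polyhedra, and also for sets satisfying (2) that are given by separation oracles (see Section 4).

**Theorem 3.1** *There is an absolute constant $b$ such that, for every $n\ge2$, there is a map $s$ on the nonempty closed convex subsets of $\mathbb R^n$ with the following properties.*

*(i) $s(K)\in K$.*

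*(ii) $|s(K)-s(K')|\le n^b\,d_H(K,K')$.*

*(iii) Given a distance oracle for $K$ and $\varepsilon\in(0,1)$, a deterministic algorithm computes a point within $\varepsilon$ of $s(K)$. Its running time is polynomial in $n$, $\log(2+\mathrm{dist}(0,K))$ and $\log(1/\varepsilon)$.*

**Proof:** *The map $s_0$ is Lipschitz.* Let $K,K'\subset B$ and $\eta=d_H(K,K')>0$. Fix $m$, and assume first that $\eta\le t_{m+2}$. Put $\delta_k=x_k'-x_k$ and $A_k=D_k/t_k$. Apply Lemma 3.2 inductively with $\kappa_k=\eta/t_{k+1}$. This gives

$$\delta_k\in\rho\eta A_k,\qquad\delta_{k+1}-\delta_k\in16\rho^2\eta A_k^\circ\qquad(k\le m).$$

By Lemma 3.1(iv) and (7), the bodies $A_k$ satisfy the hypothesis of Lemma 3.3. Applying that lemma to $\delta_k/(16\rho^2\eta)$ yields

$$|x_m'-x_m|\le\Lambda\eta,\qquad\Lambda=272\rho^2n^{3/2}.$$

For larger $\eta$ the same bound follows by subdividing the path $(1-\lambda)K+\lambda K'$, $0\le\lambda\le1$, which has Hausdorff length $\eta$. Letting $m\to\infty$ shows that $s_0$ is $\Lambda$-Lipschitz.

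*General sets.* We truncate as in [2]. Put $d=\mathrm{dist}(0,K)$ and $\hat K=K\cap2dB$. Define $s(K)=0$ if $d=0$, and otherwise

$$s(K)=2d\,s_0\big(\hat K/(2d)\big).$$

Part (i) follows from (9).

Suppose $y\in K$ and $2d<|y|\le2d+e$. Move $y$ a fraction $(|y|-2d)/(|y|-d)$ of the way to the least-norm point of $K$. The result lies in $\hat K$, and the displacement is at most $e(|y|+d)/(|y|-d)\le3e$. Thus

$$y\in K,\quad|y|\le2d+e\quad\Longrightarrow\quad\mathrm{dist}(y,\hat K)\le3e. \tag{14}$$

Let $\eta=d_H(K,K')$, so that $|d-d'|\le\eta$. Each point of $\hat K$ is within $\eta$ of a point of $K'$ of norm at most $2d'+3\eta$. By (14) and symmetry, $d_H(\hat K,\hat K')\le10\eta$.

If $d\ge d'>0$, the rescaled sets are within $6\eta/d$ of each other. Hence $|s(K)-s(K')|\le(12\Lambda+2)\eta$. If $d'=0$, then $|s(K)-s(K')|\le2d\le2\eta$. This proves (ii).

*Computation.* Estimate $d$ to within $\varepsilon/8$. If the estimate is at most $\varepsilon/4$, output $0$. Otherwise $d\ge\varepsilon/8$, and (14) gives

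$$\mathrm{dist}(z,\hat K)=\min_{|y|\le2d}\big\{|z-y|+4\,\mathrm{dist}(y,K)\big\}.$$

By (F1) we obtain a distance oracle for $\hat K/(2d)$. It therefore suffices to compute $s_0(K)$ for $K\subset B$ in time polynomial in $n$ and $\log(1/\varepsilon)$.

Choose $m=O(\log(2/\varepsilon))$ with $32t_m\le\varepsilon/2$, and put $\xi_k=\varepsilon(2\rho)^{k-m-1}$. We maintain a rational state $(\tilde x_k,\tilde W_k)$ such that $\tilde x_k-x_k\in\xi_kD_k$ and $\tilde W_k$ is $\xi_k$-close to $W_k$.

By Lemma 3.2 with $K'=K$, the exact successor of this state satisfies the same conditions at step $k+1$ with $\rho\xi_k=\xi_{k+1}/2$. Now $t_kB\subset D\subset3B$ for every state, so $C$ contains a ball of radius $t_k^2/(4\rho)$. It thus suffices to compute the successor to $O(m\log\rho)$ bits. The result is again a state, by Proposition 2.1(i) and Lemma 3.1(iii). At the end, $|\tilde x_m-s_0(K)|\le3\xi_m+32t_m\le\varepsilon$.

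It remains to compute one successor from a rational state.

* The bodies $G$, $D$ and $E$ are effective by (F2), since $t_kB\subset D$. Minimizing $\mathrm{dist}(\cdot,K)$ over $\tilde x_k+E/2$ gives an inner ball for $C$, as in Lemma 3.1(ii). So $C$ and $C-C$ are effective.
* In Lemma 2.1, $\mathcal F$ contains a known ball about a small multiple of $I$. So the hypograph of $\ln\det$ over $\mathcal F$, truncated from below, is effective, and (F1) solves the maximization. Shrinking the inner ball toward a near-maximizer gives an inner ball for $\mathcal N$.
* One evaluation of $T$ consists of $O(n^2)$ linear optimizations over $\mathcal N$. Since $T$ is a $\frac12$-contraction, iteration from the near-maximizer converges linearly, and evaluation errors do not accumulate.
* In Lemma 2.2, $c_0$ requires one convex minimization and $2n$ linear optimizations over $N$, which contains a ball of radius $1/\mathrm{poly}(n)$ about $p$.

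All inner and outer radii here have logarithms of polynomial size. By the arguments in Lemmas 2.1 and 2.2, the sets $\mathcal N$ and $N$ depend in a Lipschitz way on the computed optimal values, and errors grow by a factor $\mathrm{poly}(n)$ in each of the $\ell+1$ stages. The reductions (F1) and (F2) are nested only to constant depth, because every intermediate point and ellipsoid is stored explicitly. This proves (iii). ∎

**Remark 3.1** *The proof of (ii) uses only that $\hat K\subset K'+\eta B$ and $\hat K'\subset K+\eta B$. So the bound $n^b\eta$ holds under this weaker hypothesis. This matters for unbounded feasible regions, where perturbation bounds such as those of [16] are local.*

## 4 An Oracle-Independent Solution of (1) via Membership Tests

Two separation oracles for $S$ may return different hyperplanes, but they agree on membership. So a deterministic computation that ignores the hyperplanes has an output that depends only on $S$. By (F1), such a computation can optimize over $S$ once it is handed a ball inside $S$. The difficulty is to choose that ball canonically. We let membership tests *define* the ball, and use the hyperplanes only to *find* it.

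Write $\bar S$ for the closure of $S$. A known ball $B(z,r_0)\subset S$ with $r_0\le1$ gives a distance oracle for $\bar S$. To evaluate it at $y$, use (F1) to minimize $|y-\cdot|$ over $\bar S\cap B(z,2|y-z|+1)$. This uses membership answers only.

**Lemma 4.1** *Let $S$ be a convex set that is given by a separation oracle and satisfies (2), with $R$ and $r$ unknown. A deterministic algorithm computes a ball in $S$, with rational center and radius, that depends only on $S$. Its running time is polynomial in $n$ and $\log(2+R+1/r)$.*

**Proof:** For $j=1,2,\dots$, put $\gamma_j=4^{-j}$ and $\beta_j=\gamma_j/(8(n+1))$. Let $p_j$ be the unique minimizer of

$$F_j(y)=\max_{i,\pm}\mathrm{dist}(y\pm2^{-j}e_i,S)+16^{-j}|y|^2 .$$

Fix a deterministic routine that, given $j$ and a ball in $S$, uses membership answers only and returns a point within $\beta_j$ of $p_j$. A polynomial-time routine exists by (F1), because $F_j$ is strongly convex and $16^{-j}|p_j|^2\le F_j(0)$.

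For $l=0,\dots,n$, consider the grid $Z_{j,l}=\gamma_j\big(\mathbb Z^n+\frac l{n+1}(1,\dots,1)\big)$. Call a triple $(j,l,z)$ with $z\in Z_{j,l}$ *accepted* if:

(a) $z\pm\gamma_je_i\in S$ for all $i$, so that $B(z,\gamma_j/n)\subset S$; and

(b) the fixed routine, started from that ball, returns a point $\hat p$ with $\|\hat p-z\|_\infty\le\gamma_j/2-3\beta_j$.

Acceptance depends only on $S$.

*Each pair $(j,l)$ has only one candidate.* If $(j,l,z)$ is accepted, then $\|p_j-z\|_\infty\le\gamma_j/2-2\beta_j$. So $z$ is the unique nearest point of $Z_{j,l}$ to any $\beta_j$-approximation of $p_j$.

*Some triple is accepted when $2^j\ge\max\{R,1/r,4n\}$.* In each coordinate, the cell boundaries of the $n+1$ grids are spaced $8\beta_j$ apart. So each coordinate of $p_j$ is closer than $4\beta_j$ to a boundary for at most one $l$. Hence for some $l$ there is $z\in Z_{j,l}$ with $\|p_j-z\|_\infty\le\gamma_j/2-4\beta_j$.

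Evaluating $F_j$ at the center of the ball in (2) gives $F_j(p_j)\le\gamma_j$. By (3), $\bar S\supset B(p_j,2^{-j}/\sqrt n-\gamma_j)$. The points $z\pm\gamma_je_i$ are within $\gamma_j(1+\sqrt n/2)$ of $p_j$. Since $2^j\ge4n$, they lie in the interior of that ball, and so in $S$. Thus (a) holds, and (b) follows from the accuracy of the routine.

*The algorithm.* First find some ball in $S$, which may depend on the oracle. To do so, apply (F3) for $j=1,2,\dots$ to

$$\{y:\ |y|\le2^j,\ \ y\pm2^{-j}e_i\in S\text{ for all }i\},\qquad v=(2^{-j}/n)^n .$$

This succeeds at the latest when $2^j\ge\max\{R,2/r\}$.

Then run through the pairs $(j,l)$ in lexicographic order. For each pair, use the ball just found to approximate $p_j$ within $\beta_j$, round to $Z_{j,l}$, and test the resulting triple. At the first acceptance, output $B(z,\gamma_j/n)$. No accepted triple is missed. So the output comes from the first accepted triple, which is determined by $S$. ∎

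**Theorem 4.1** *Let $S\subset\mathbb R^n$ be a convex set that is given by a separation oracle and satisfies (2), with $R$ and $r$ unknown. Let $\varepsilon\in(0,1)$ be a power of $2$. A deterministic algorithm computes a rational point $x_\varepsilon(S)\in S$ that depends only on $S$ and $\varepsilon$ and satisfies $|x_\varepsilon(S)-s(\bar S)|\le\varepsilon$. Its running time is polynomial in $n$, $\log(2+R+1/r)$ and $\log(1/\varepsilon)$. In particular, for any two such sets,*

$$|x_\varepsilon(S)-x_\varepsilon(S')|\le n^b\,d_H(S,S')+2\varepsilon .$$

**Proof:** Compute the ball $B(z,r_0)$ of Lemma 4.1. It has $r_0\le1$. From then on use membership answers only, so that every later quantity is determined by $S$ and $\varepsilon$.

Put $\alpha=\varepsilon/(6\|z\|_1+2)$. By Theorem 3.1, compute a rational point $y$ within $\alpha r_0/2$ of $s(\bar S)$. Output $(1-\alpha)y+\alpha z$.

The set $\bar S$ contains the ball of radius $\alpha r_0$ about $(1-\alpha)s(\bar S)+\alpha z$. The output lies in the interior of this ball, hence in $S$. Since $|s(\bar S)|\le2|z|$, its distance from $s(\bar S)$ is at most $\alpha r_0/2+3\alpha|z|\le\varepsilon$. ∎

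## 5 Discussion and Open Questions

### 5.1 On the Hypotheses of Theorem 4.1

The term $2\varepsilon$ cannot be dropped. A continuous selector with rational values would be constant on the translates of a ball, which is impossible.

Exact membership is also necessary. Suppose that every query carries a positive tolerance. Then the finitely many exact answers given for a ball remain valid for all nearby translates of it. An oracle-independent output would be locally constant, hence constant, on all translates. Theorem 3.1 is not affected, since it uses only approximate distances.

### 5.2 On the Exponent

Every selector has Lipschitz constant $\Omega(\sqrt n)$, so a power of $n$ in Theorem 3.1 is unavoidable. Our exponent $b$ is large, mainly because of (7), and the method is not practical as it stands. We do not know the least exponent attainable in deterministic polynomial time. In particular, we do not know whether it exceeds $1/2$.

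The Steiner point has a second useful property: it travels a short total distance along nested sets [3]. Loginov et al. [14] use this to obtain nearly optimal first-order methods, and ask for a deterministic polynomial-time approximation of the point. We have not proved a bound of this kind for $s$. It would be of interest to find a polynomial-time selector with both properties.

## References

[1] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir. Reproducibility in optimization: theoretical framework and limits. In *NeurIPS*, 2022.

[2] J.-P. Aubin and H. Frankowska. *Set-Valued Analysis.* Birkhäuser, 1990.

[3] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

[4] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. In *NeurIPS*, 2023.

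[5] G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete and Computational Geometry*, 1:289–292, 1986.

[6] E. Gat and S. Goldwasser. Probabilistic search algorithms with unique answers and their cryptographic applications. ECCC Report TR11-136, 2011.

[9] R. M. Freund and J. Vera. Equivalence of convex problem geometry and computational complexity in the separation oracle model. MIT Operations Research Center Working Paper OR 383-09, 2009.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[12] W. M. Hoza and A. R. Klivans. Preserving randomness for adaptive algorithms. In *APPROX/RANDOM*, 2018.

[13] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. In *FOCS*, 2023.

[14] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

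[15] K. Przesławski and D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Mathematical Journal*, 36:113–134, 1989.

[16] J. Renegar. Some perturbation theory for linear programming. *Mathematical Programming*, 65:73–91, 1994.

[17] P. Shvartsman. Barycentric selectors and a Steiner-type point of a convex body in a Banach space. *Journal of Functional Analysis*, 210:1–42, 2004.

[18] R. A. Vitale. The Steiner point in infinite dimensions. *Israel Journal of Mathematics*, 52:245–250, 1985.
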